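\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\def\real{\mathbb{R}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Line-Search Algorithm along the Newton Direction with Complexity of Order $\epsilon^{-1}$ on Bounded Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergou, Diouane and Gratton derived from cubic regularization a line search along the Newton direction. If the Hessian is Lipschitz continuous and the absolute cosine between this direction and the gradient stays above $\epsilon_d$, their method reaches a gradient norm below $\epsilon$ in $\mathcal{O}(\epsilon_d^{-9/2}\epsilon^{-3/2})$ iterations. We show that a new schedule for its scaling parameter, together with a modified acceptance test, gives the bound
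\[
\mathcal{O}\left(\min\left\{\frac{\sqrt{L}\,\Delta}{(\epsilon_d\epsilon)^{3/2}},\ \frac{LD^2}{\epsilon_d^{2}\,\epsilon}\right\}\right).
\]
Here $L$ is the Lipschitz constant, $\Delta$ the initial gap and $D\le\infty$ the diameter of the initial level set. The algorithm knows none of these constants, and the angle condition is needed only on average. On bounded level sets the exponent of $\epsilon$ thus drops from $3/2$ to $1$, whereas standard cubic regularization still needs order $\epsilon^{-3/2}$ iterations under the same hypotheses. We also prove a lower bound for all deterministic monotone line searches along the Newton direction, the exact one included. It matches the first term in every parameter and the second in $L$, $D$ and $\epsilon$.
\end{abstract}

\section{Introduction}

Second-order methods for minimizing a smooth nonconvex function are globalized by a line search (LS), a trust region, or a regularization term. They are commonly compared through the number of iterations needed, in the worst case, to find a point whose gradient norm is at most $\epsilon$. When the Hessian is Lipschitz continuous, Newton's method may need essentially $\epsilon^{-2}$ iterations \cite{CGT10,CGT18}. Cubic regularization \cite{NP06} and its adaptive version ARC \cite{CGT11} need $\mathcal{O}(\epsilon^{-3/2})$.

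Bergou, Diouane and Gratton \cite{BDG18} observed that, for a suitable iteration dependent norm, ARC becomes an LS method along the Newton direction. Their algorithm LS-ARC solves one linear system per iteration and backtracks by changing a scalar. It relies on an angle condition: the absolute cosine between the Newton direction and the gradient must be at least some $\epsilon_d>0$. Their main result \cite[Theorem 4.2]{BDG18} bounds the number of iterations by $\mathcal{O}(\epsilon_d^{-9/2}\epsilon^{-3/2})$. They leave open how best to choose the parameter $\beta_k$ that scales the norm.

The order $\epsilon^{-3/2}$ has since been obtained, in some cases up to a logarithm, by many methods that use regularization or negative curvature \cite{RW18,ROW20,LR22,GJT23,Zhou25}. Recent algorithms also attain the best dependence on the Lipschitz constant without knowing it \cite{HH24,FMT26}. Without further hypotheses, no method can improve on this order \cite{CDHS20}. Several of these analyses assume a compact level set \cite{RW18,ROW20,Zhou25}, and their exponent is still $3/2$. Damped Newton methods have better global bounds when the Hessian is uniformly nonsingular \cite{PT17}, but the angle condition puts no bound on the inverse Hessian or on the length of the Newton step. We are not aware of an earlier bound of lower order than $\epsilon^{-3/2}$ under the angle condition, with or without a bounded level set.

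In this paper we use the angle condition to go below $\epsilon^{-3/2}$. The gradient keeps a fixed direction along the continuous Newton flow, a fact that underlies the global Newton methods of Branin and Smale \cite{Branin72,Smale76}. Under the angle condition the flow advances steadily against that direction, so its length inside a set of diameter $D$ is at most $D/\epsilon_d$. The usual steps, of length about $\sqrt\epsilon$, lose this property because each of them can turn the gradient through a large angle. We show that $m$ consecutive LS-ARC steps retain it if $\beta_k^{3/2}$ is of order $m$. Alternating such short steps with the usual ones gives the bound stated in the abstract (Theorem \ref{th:main}). It lowers the power of $1/\epsilon_d$ from $9/2$ to $3/2$ in general, and the power of $1/\epsilon$ from $3/2$ to $1$ when $D$ is finite. Two lower bounds show that boundedness alone does not give this gain (Proposition \ref{prop:arc}) and that both new exponents are optimal (Theorem \ref{th:lower}).

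As in \cite{BDG18}, the angle condition is a hypothesis on the iterates of the method under study. Our comparisons therefore concern worst-case guarantees under this hypothesis, and there is no conflict with \cite{CDHS20}. A safeguarded variant keeps the optimal $\mathcal{O}(\epsilon^{-3/2})$ bound when the hypothesis fails (Corollary \ref{cor:safe}).

Section \ref{sec:alg} recalls the LS-ARC step and states the new algorithm. Section \ref{sec:grad} studies the effect of the steps on the gradient. The complexity analysis is in Section \ref{sec:compl} and the lower bounds are in Section \ref{sec:lower}. Section \ref{sec:concl} lists some open questions.

\section{LS-ARC Framework with a Growing Scaling Parameter}
\label{sec:alg}

\subsection{LS-ARC Framework}

We wish to minimize $f:\real^n\to\real$ from a starting point $x_0$. Norms are Euclidean, and we write
\[
g_k=\nabla f(x_k),\qquad H_k=\nabla^2f(x_k),\qquad v_k=g_k/\|g_k\|.
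\]
Let $B_k$ be a symmetric approximation of $H_k$. Let $d_k$ be an approximate solution of $B_kd=-g_k$ with $g_k^\top d_k\neq0$, and set
\[
c_k=\frac{|g_k^\top d_k|}{\|g_k\|\,\|d_k\|}\in\,]0,1].
\]
For a regularization weight $\sigma>0$ and a scaling parameter $\beta_k>0$, the LS-ARC step of \cite[Section 2.2]{BDG18} is
\begin{equation}\label{eq:step}
s_k=\delta_kd_k,\qquad
\delta_k=\frac{2}{1-\sign(g_k^\top d_k)\sqrt{1+4A_k}},\qquad
A_k=\frac{\sigma\beta_k^{3/2}\|d_k\|^3}{|g_k^\top d_k|}.
\end{equation}
Thus $\delta_k$ is the root of $A_k\delta^2=1-\delta$ whose sign is opposite to that of $g_k^\top d_k$. It follows that $\delta_k<1$ and
\begin{equation}\label{eq:ident}
v_k^\top s_k=-c_k\|s_k\|,\qquad
(1-\delta_k)\|g_k\|=\omega_k\sigma\|s_k\|^2,\qquad\mbox{where }\ \omega_k=\beta_k^{3/2}/c_k.
\end{equation}
We use no other property of the step.

\subsection{An LS Algorithm with Long and Short Phases}

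In \cite{BDG18} the parameter $\beta_k$ stays in a fixed interval. We let it grow. The iterations are grouped into cycles $j=0,1,\ldots$. Cycle $j$ consists of a \emph{long-step phase} of $2^j$ iterations, in which $m_k=1$, followed by a \emph{short-step phase} of $2^j$ iterations, in which $m_k=2^j$. We take
\begin{equation}\label{eq:beta}
\beta_k=\bigl(1+(m_k-1)c_k\bigr)^{2/3},\qquad\mbox{so that}\qquad \omega_k=m_k-1+\frac1{c_k}.
\end{equation}
A trial step is accepted if
\begin{eqnarray}
f(x_k)-f(x_k+s_k)&\ge&\eta\,(1-\delta_k/2)\,|g_k^\top s_k|,\label{eq:T1}\\
\|\nabla f(x_k+s_k)-(1-\delta_k)g_k\|&\le&\sigma\|s_k\|^2.\label{eq:T2}
\end{eqnarray}
When $B_kd_k=-g_k$, condition (\ref{eq:T1}) is the usual comparison of the actual reduction with that of the quadratic model. Condition (\ref{eq:T2}) takes the place of the Cauchy test of \cite{BDG18}. Tests on the trial gradient are also used in cubic regularization, see for instance \cite{FMT26}.

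\begin{algorithm}[!ht]
\caption{\bf Two-phase LS-ARC algorithm.}
\label{algo}
\KwData{$x_0$, $\epsilon>0$, $0<\eta<1$, $0<\nu_1\le1<\nu_2$, and $\sigma=\sigma_{\rm init}>0$.}
\For{$k=0,1,\ldots$}{
Stop if $\|g_k\|\le\epsilon$\;
Compute $d_k$, and then $s_k$ from (\ref{eq:step}) and (\ref{eq:beta})\;
\While{{\normalfont (\ref{eq:T1}) or (\ref{eq:T2}) fails}}{
Set $\sigma\leftarrow\nu_2\sigma$ and recompute $s_k$\;}
Set $x_{k+1}=x_k+s_k$, $\sigma_k=\sigma$, and $\sigma\leftarrow\nu_1\sigma_k$\;}
\end{algorithm}

Each iteration of Algorithm \ref{algo} involves a single linear system. The tolerance $\epsilon$ appears only in the stopping test.

\section{On the Direction of the Gradient}
\label{sec:grad}

We make the following assumptions on the function and on the accuracy of the directions.

\begin{assumption}\label{asm:f}
The function $f$ is twice continuously differentiable and bounded below, and $\nabla^2f$ is Lipschitz continuous with constant $L$.
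\end{assumption}

\begin{assumption}\label{asm:B}
There are constants $C,\zeta\ge0$ such that every trial step satisfies
\[
\|(H_k-B_k)s_k\|\le C\|s_k\|^2\qquad\mbox{and}\qquad |\delta_k|\,\|g_k+B_kd_k\|\le\zeta\|s_k\|^2.
\]
\end{assumption}

These two inequalities are the Hessian condition and the termination condition of \cite[Section 4]{BDG18}. The exact Newton direction satisfies them with $C=\zeta=0$. For inexact data they become more demanding as the step shrinks, so an iterative solver may have to be resumed during backtracking. In that case $d_k$ and $c_k$ refer to the accepted trial. We set
\[
\Delta=f(x_0)-\inf f,\qquad D=\operatorname{diam}\{x: f(x)\le f(x_0)\}\le\infty,
\]
\[
\bar L=\frac L2+C+\zeta,\qquad \sigma_{\max}=\max\left\{\sigma_{\rm init},\frac{\nu_2\bar L}{1-\eta}\right\}.
\]

\begin{lemma}\label{lem:accept}
Let Assumptions \ref{asm:f} and \ref{asm:B} hold. A trial step is accepted whenever $\sigma\ge\bar L/(1-\eta)$. Hence $\sigma_k\le\sigma_{\max}$ for all $k$. Moreover,
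\begin{equation}\label{eq:decr}
f(x_k)-f(x_{k+1})\ge\frac{\eta\sigma_k}{2}\|s_k\|^3.
\end{equation}
\end{lemma}

\begin{proof}
Since $H_ks_k+\delta_kg_k=(H_k-B_k)s_k+\delta_k(g_k+B_kd_k)$, we have
\[
\|H_ks_k+\delta_kg_k\|\le(C+\zeta)\|s_k\|^2.
\]
Taylor's formula then gives
\begin{eqnarray*}
\|\nabla f(x_k+s_k)-(1-\delta_k)g_k\|&\le&\bar L\|s_k\|^2,\\
f(x_k)-f(x_k+s_k)&\ge&(1-\delta_k/2)|g_k^\top s_k|-\frac{\bar L}{2}\|s_k\|^3.
\end{eqnarray*}
By (\ref{eq:ident}) and $c_k\omega_k\ge1$,
\begin{equation}\label{eq:pred}
(1-\delta_k/2)|g_k^\top s_k|\ge\frac12(1-\delta_k)\|g_k\|\,c_k\|s_k\|\ge\frac\sigma2\|s_k\|^3.
\end{equation}
Both tests therefore hold if $(1-\eta)\sigma\ge\bar L$. The bound on $\sigma_k$ follows by induction, and (\ref{eq:decr}) follows from (\ref{eq:T1}) and (\ref{eq:pred}).
\end{proof}

An accepted step controls both the norm and the direction of the next gradient.

\begin{lemma}\label{lem:turn}
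Every accepted step satisfies
\begin{equation}\label{eq:gnext}
\|g_{k+1}\|\le\left(m_k+\frac1{c_k}\right)\sigma_k\|s_k\|^2.
\end{equation}
If $g_{k+1}\ne0$, then also $\|v_{k+1}-v_k\|\le2/m_k$.
\end{lemma}

\begin{proof}
By (\ref{eq:ident}) and (\ref{eq:T2}),
\[
g_{k+1}=\omega_k\sigma_k\|s_k\|^2v_k+e_k\qquad\mbox{with}\qquad\|e_k\|\le\sigma_k\|s_k\|^2.
\]
This gives (\ref{eq:gnext}), because $\omega_k+1=m_k+1/c_k$. Any nonzero vectors $a$ and $b$ satisfy
\[
\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|}.
\]
With $a=g_{k+1}$ and $b=g_{k+1}-e_k$ we obtain $\|v_{k+1}-v_k\|\le2/\omega_k\le2/m_k$.
\end{proof}

The next lemma is the discrete counterpart of the bound on the length of the Newton flow. Its proof follows the signed distance from a fixed point to the hyperplane tangent to the current level set, a quantity familiar from the analysis of subgradient methods \cite[Section 3.2]{Nesterov04}.

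\begin{lemma}\label{lem:length}
If the iterations $a,\ldots,a+m-1$ form a completed short-step phase, then
\[
\sum_{k=a}^{a+m-1}c_k\|s_k\|\le3D.
\]
\end{lemma}

\begin{proof}
Let $y_k=x_k-x_{a+m}$. The values $f(x_k)$ are nonincreasing, so $\|y_k\|\le D$. Using (\ref{eq:ident}), $y_{a+m}=0$, and summation by parts,
\[
\sum_{k=a}^{a+m-1}c_k\|s_k\|=\sum_{k=a}^{a+m-1}v_k^\top(y_k-y_{k+1})
=v_a^\top y_a+\sum_{k=a+1}^{a+m-1}(v_k-v_{k-1})^\top y_k.
\]
In this phase $m_k=m$. By Lemma \ref{lem:turn}, the right-hand side is at most $D+(m-1)\frac2mD\le3D$.
\end{proof}

\section{Complexity Analysis of the Two-Phase Algorithm}
\label{sec:compl}

In \cite[Assumption 3.1]{BDG18} it is required that $c_k\ge\epsilon_d$ for all $k$. An averaged form is enough for us.

\begin{assumption}\label{asm:angle}
Every iteration has a direction with $c_k>0$, and the mean of $c_k$ over each completed phase is at least $\epsilon_d\in\,]0,1]$.
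\end{assumption}

This assumption does not require convexity. For example, let $f=\vartheta\circ F$, where $\vartheta'>0$ and $\nabla^2F$ is positive definite with condition number at most $1/\epsilon_d$. If $H_kd_k=-g_k\neq0$, then $\nabla^2F(x_k)d_k$ is parallel to $g_k$, and so $c_k\ge\epsilon_d$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{asm:f}, \ref{asm:B} and \ref{asm:angle} hold. Algorithm \ref{algo} finds an iterate with $\|g_k\|\le\epsilon$ after at most
\begin{equation}\label{eq:main}
N_\epsilon=2+\min\left\{\frac{48\sqrt{\sigma_{\max}}\,\Delta}{\eta\,(\epsilon_d\epsilon)^{3/2}},\ \frac{88\,\sigma_{\max}D^2}{\epsilon_d^2\,\epsilon}\right\}
\end{equation}
iterations. The total number of trial steps, each costing one function and one gradient evaluation, is at most
\[
\bigl(1+\log_{\nu_2}(1/\nu_1)\bigr)N_\epsilon+\log_{\nu_2}(\sigma_{\max}/\sigma_{\rm init}).
\]
\end{theorem}

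\begin{proof}
Suppose that cycle $j$ is completed and that all the iterates so far, including the one produced by its last step, have gradient norm above $\epsilon$. Put $m=2^j$. We bound $m$ in two ways.

In the long-step phase, (\ref{eq:gnext}) gives $\|s_k\|^2>c_k\epsilon/(2\sigma_k)$. By (\ref{eq:decr}),
\[
f(x_k)-f(x_{k+1})>\frac{\eta\,(c_k\epsilon)^{3/2}}{4\sqrt{2\sigma_{\max}}}.
\]
Summing over the phase and applying Jensen's inequality to $c\mapsto c^{3/2}$, we get
\begin{equation}\label{eq:K1}
m<K_1:=\frac{6\sqrt{\sigma_{\max}}\,\Delta}{\eta\,(\epsilon_d\epsilon)^{3/2}}.
\end{equation}

Now let $D$ be finite and set $Q=\sigma_{\max}D^2/(\epsilon_d^2\epsilon)$. In the short-step phase, (\ref{eq:gnext}) gives
\[
c_k\|s_k\|\ge\sqrt{\frac{\epsilon}{\sigma_{\max}}}\;h(c_k),\qquad\mbox{where}\quad h(c)=\frac{c^{3/2}}{\sqrt{1+mc}}.
\]
The function $h$ is increasing on $[0,1]$. It is convex because $h''(c)=\frac34c^{-1/2}(1+mc)^{-5/2}$. Lemma \ref{lem:length} and Jensen's inequality yield $m\,h(\epsilon_d)\sqrt{\epsilon/\sigma_{\max}}\le3D$, that is,
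\[
m^2\le9Q\left(m+\frac1{\epsilon_d}\right).
\]
The short-step phase of cycle $0$ is a single iteration, with $c_k\ge\epsilon_d$ and $\|s_k\|\le D$. For this iteration (\ref{eq:gnext}) implies $\epsilon<2\sigma_{\max}D^2/\epsilon_d$, so $1/\epsilon_d<2Q$. Hence $m^2\le9Qm+18Q^2$, and
\begin{equation}\label{eq:K2}
m<K_2:=11\,Q.
\end{equation}

Let $j$ be the first index with $2^j\ge\min\{K_1,K_2\}$. By (\ref{eq:K1}) and (\ref{eq:K2}), the gradient norm is at most $\epsilon$ at some iterate produced by the end of cycle $j$. This takes at most $2^{j+2}-2$ iterations. That number equals $2$ if $j=0$ and is less than $8\min\{K_1,K_2\}$ otherwise, which proves (\ref{eq:main}).

Finally, if the first $N$ iterations reject $r$ trials, then $\sigma_{\rm init}\nu_1^{N-1}\nu_2^{r}=\sigma_{N-1}\le\sigma_{\max}$. This gives the bound on the number of trials.
\end{proof}

If $C$, $\zeta$ and $\sigma_{\rm init}$ are $\mathcal{O}(L)$, then $\sigma_{\max}=\mathcal{O}(L)$ and (\ref{eq:main}) is the bound of the abstract. The proof also shows that $D$ may be replaced by the diameter of the set of iterates.

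The long-step phases were used only to prove (\ref{eq:K1}), so any monotone method can be run in their place. For $L>0$, let $s$ be a global minimizer of $g_k^\top s+\frac12s^\top H_ks+\frac L6\|s\|^3$. Nesterov and Polyak \cite[Section 2]{NP06} show that
\begin{equation}\label{eq:NP}
f(x_k)-f(x_k+s)\ge\frac L{12}\|s\|^3\qquad\mbox{and}\qquad\|\nabla f(x_k+s)\|\le L\|s\|^2.
\end{equation}

\begin{corollary}\label{cor:safe}
Let Assumption \ref{asm:f} hold with $L>0$. Modify Algorithm \ref{algo} by taking the above cubic step in the long-step phases. In the short-step phases, set $s_k=0$ and $c_k=0$ whenever no direction satisfying $g_k^\top d_k\ne0$ and Assumption \ref{asm:B} is available. Then the algorithm always stops within $2+96\sqrt L\,\Delta\,\epsilon^{-3/2}$ iterations. If the mean of $c_k$ over each completed short-step phase is at least $\epsilon_d$, it also stops within $2+88\,\sigma_{\max}D^2/(\epsilon_d^2\epsilon)$ iterations.
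\end{corollary}

\begin{proof}
By (\ref{eq:NP}), each cubic step with $\|g_{k+1}\|>\epsilon$ reduces $f$ by more than $\epsilon^{3/2}/(12\sqrt L)$. Thus (\ref{eq:K1}) holds with $K_1=12\sqrt L\,\Delta\,\epsilon^{-3/2}$. A null step has $v_{k+1}=v_k$ and $c_k\|s_k\|=h(c_k)=0$, so Lemma \ref{lem:length} and the proof of (\ref{eq:K2}) remain valid.
\end{proof}

\section{Lower Complexity Bounds}
\label{sec:lower}

In this section $K$ denotes an absolute constant that may change from line to line. We fix a smooth function $\psi:\real\to[0,1]$ equal to $1$ on $]-\infty,1/3]$ and to $0$ on $[1/2,\infty[$. Building a slow function from prescribed data at the iterates is the technique of Cartis, Gould and Toint \cite{CGT10,CGT18}. Theorem \ref{th:lower} combines it with a resisting oracle \cite{NY83} and with a chain of successively activated coordinates, in the spirit of \cite{CDHS20}.

\subsection{Cubic Regularization on a Bounded Level Set}

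We first check that a bounded level set and a perfect angle do not by themselves improve the existing methods.

\begin{proposition}\label{prop:arc}
For every $\epsilon\in\,]0,1/4]$ there are a function $f$ and a point $x_0$, with $L,\Delta\le K$ and $D\le4$, that have the following property. ARC with the Euclidean norm and LS-ARC with $\beta_k=1$, both run with exact Hessians, exact subproblem solutions and $\sigma_0=\sigma_{\min}=1$, have $c_k=1$ and $\|g_k\|>\epsilon$ for all $k<\epsilon^{-3/2}/8$.
\end{proposition}

\begin{proof}
Let $m=\lfloor\epsilon^{-1/2}\rfloor$ and $h=\sqrt2/m$. We work in $\real^{m^2+1}$, with coordinates $x^0,\ldots,x^{m^2}$ and canonical basis $e_0,\ldots,e_{m^2}$. Define
\[
x_{jm+i}=e_j+\frac im(e_{j+1}-e_j),\qquad 0\le j<m^2,\quad 0\le i\le m.
\]
These points are at mutual distance at least $h$, and $x_{k+1}=x_k+hu_k$ with $\|u_k\|=1$.

Let $\varphi=1-\psi$, and let $\Phi$ be a smooth function on $\real$ with $\Phi(t)=1/t$ for $t\ge1/2$. Reading coordinates out of range as zero, set
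\begin{eqnarray*}
\theta(x)&=&\Phi\Bigl(\sum_l\varphi(x^l)\Bigr)\sum_l\varphi(x^l)\,(l+x^{l+1}-x^{l-1}),\\
F(x)&=&-2mh^3\,\psi(\|x\|^2-2)\,\theta(x)+(\|x\|-2)_+^3.
\end{eqnarray*}
Near any point of the ball $\|x\|\le2$, at most $36$ terms of each sum are nonzero. Also $mh^3l\le K$ for all $l$. Hence the first term of $F$ and its first three derivatives are bounded by $K$, and $\nabla^2F$ is $K$-Lipschitz.

Near $x_{jm+i}$ only the indices $l=j$ and $l=j+1$ contribute, and $\theta-j$ is a function whose first two derivatives are bounded by $K$. At the point itself $\theta=j+i/m$. Therefore
\[
F(x_k)=-2kh^3,\qquad\|\nabla F(x_k)\|\le Kh^2,\qquad\|\nabla^2F(x_k)\|\le Kh^2.
\]
For $k<m^3$, let $\pi_k$ be the quadratic polynomial whose value, gradient and Hessian at $x_k$ are $0$, $-2h^2u_k-\nabla F(x_k)$ and $hI-\nabla^2F(x_k)$. Define
\[
f(x)=F(x)+\sum_{k<m^3}\psi\bigl(4\|x-x_k\|^2/h^2\bigr)\,\pi_k(x).
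\]
The added terms have disjoint supports inside the ball $\|x\|\le2$. Their values and third derivatives are bounded by $K$. Since $f(x_0)=0$ and $f>0$ outside that ball, we have $L,\Delta\le K$ and $D\le4$.

For $k<m^3$ we have $g_k=-2h^2u_k$ and $H_k=hI$, so $c_k=1$. With $\sigma=1$, both methods take the step $hu_k$, which is also the Cauchy step. The actual reduction $2h^3$ exceeds the predicted reduction $3h^3/2$. The step is therefore accepted and $\sigma$ stays equal to $1$. Finally, $\|g_k\|=4/m^2>\epsilon$ and $m^3\ge\epsilon^{-3/2}/8$.
\end{proof}

\subsection{Arbitrary Monotone Line Searches}

By a \emph{monotone Newton line search} we mean a deterministic rule that sets $x_{k+1}=x_k+\delta_kd_k$, where $d_k=-H_k^{-1}g_k$, $\delta_k\in\real$, and $f(x_{k+1})\le f(x_k)$. To choose $\delta_k$, the rule may use the constants of the problem and, for every $i\le k$, the data $x_i$, $g_i$, $H_i$ and the entire function $\delta\mapsto f(x_i+\delta d_i)$.

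This class contains the Armijo, Wolfe and exact line searches, as well as LS-ARC with exact Newton directions. It also contains Algorithm \ref{algo} with exact Newton directions, $\nu_1=1$ and $\sigma_{\rm init}=L/(2-2\eta)$, which never backtracks by Lemma \ref{lem:accept}.

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa>0$ for which the following holds. Let $L,\Delta,\epsilon>0$, $0<D\le\infty$ and $0<\epsilon_d\le1/100$, and suppose that
\[
N:=\left\lfloor\kappa\min\left\{\frac{\sqrt L\,\Delta}{(\epsilon_d\epsilon)^{3/2}},\ \frac{LD^2}{\epsilon_d\,\epsilon}\right\}\right\rfloor\ge4.
\]
For every monotone Newton line search started at $x_0=0$ in $\real^{21N+24}$, there is a function with $L$-Lipschitz Hessian, initial gap at most $\Delta$, and level-set diameter at most $D$, such that for all $k\le N$
\[
H_k\mbox{ is nonsingular},\qquad c_k\ge\epsilon_d,\qquad\|g_k\|>\epsilon.
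\]
\end{theorem}

\begin{proof}
We first supply the rule with data in normalized units. We then construct a function that produces these data, and finally rescale it. We may assume that the rule is defined on all data, by letting it return $\delta_k=0$ where it would otherwise be undefined. Set
\[
P=\frac1{100\,\epsilon_d}\ge1,\qquad\rho=N^{-2},\qquad R=6\rho^{-2},\qquad K_0=64\cdot13^3.
\]
The coordinates are named $y$, $z_0,\ldots,z_N$, and $p_j,q_j$ for $0\le j\le10N+10$. The letter $\xi$ stands for any $p_j$ or $q_j$. The coordinate $y$ keeps the gradient large, the $p_j$ and $q_j$ carry the slope, and $z_r$ fixes the values of $f$ on the $r$-th search line. Let $\Lambda(t)=\max\{0,1-|t|\}$. For every real $\tau$,
\begin{equation}\label{eq:hat}
\sum_{j\in\mathbb Z}\Lambda(\tau-j)=1,\qquad\sum_{j\in\mathbb Z}j\,\Lambda(\tau-j)=\tau.
\end{equation}

\medskip\noindent\emph{Step 1: the data of a round.}
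The iterates are grouped into rounds $r=0,\ldots,N$. Round $r$ has a base point $X_r$ and parameters $\tau_r\in[0,10r]$ and $\alpha_r\in\,]1/2,1]$. Initially $X_0=0$, $\tau_0=0$ and $\alpha_0=1$. Let
\[
W_r=\{j\in\mathbb Z:\ \tau_r-1<j<\tau_r+11\},
\]
a set of at most $12$ indices. Define vectors $\gamma_r$ and $u_r$ by the following table, where $j\in W_r$. All their other components are zero.
\[
\begin{array}{c|cccc}
 & y & p_j & q_j & z_r\\\hline
\gamma_r & -\alpha_rP & -\Lambda(\tau_r-j) & \Lambda(\tau_r-j) & 0\\
u_r & \alpha_r/(PR) & 3 & j-\tau_r+2 & 1
\end{array}
\]
The nonzero components $u_{r,\xi}$ lie in $[1,13]$. From the table and (\ref{eq:hat}),
\begin{equation}\label{eq:sizes}
\|u_r\|\le47,\qquad\alpha_rP\le\|\gamma_r\|\le\sqrt3P,\qquad a_r:=-\gamma_r^\top u_r=1+\alpha_r^2/R.
\end{equation}
Put $\lambda_{r,\xi}=-\gamma_{r,\xi}/(Ru_{r,\xi})$ if $\gamma_{r,\xi}\ne0$, and $\lambda_{r,\xi}=0$ otherwise. Then $|\lambda_{r,\xi}|\le1/R$. Let $\Gamma_r$ be the diagonal matrix with entries $P^2$ at $y$, $\lambda_{r,\xi}$ at $\xi$, and $0$ at each $z_i$. It satisfies $\Gamma_ru_r=-\gamma_r/R$. Define also
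\[
\phi_r(t)=-a_r\Bigl(t-\frac{t^2}{2R}\Bigr)+\frac13\Bigl(|t|-\frac1N\Bigr)_+^3+8(K_0+1)\,(|t|-3)_+^3.
\]
For $i<r$, let $t_i$ be the position at which round $i$ ended (see Step 2). Let $\bar\Gamma_r$ be $\Gamma_r$ with the entry at $z_i$ replaced by $\phi_i''(t_i)-u_i^\top\Gamma_{i+1}u_i$ for each $i<r$. We still have $\bar\Gamma_ru_r=-\gamma_r/R$.

Next we make this matrix nonsingular. Choose a symmetric matrix $C_r$ with $\|C_r\|=1$ whose kernel is $\real u_r$ and which, for $r\ge1$, satisfies $u_{r-1}^\top C_ru_{r-1}=0$. For example, let $w$ be the normalized projection of $u_{r-1}$ on $u_r^\perp$, and let $w'$ be a unit vector orthogonal to $u_r$ and $w$. Then let $C_r$ exchange $w$ and $w'$ and act as the identity on $\{u_r,w,w'\}^\perp$. The polynomial $\det(\bar\Gamma_r+\mu C_r)$ in $\mu$ is not identically zero, since its coefficient of degree $n-1$ is a nonzero multiple of $u_r^\top\bar\Gamma_ru_r=a_r/R$. We can therefore fix $\mu_r\in\,]0,\rho^3/(N+1)]$ such that
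\[
\mathcal H_r=\bar\Gamma_r+\mu_rC_r
\]
is nonsingular.

\medskip\noindent\emph{Step 2: the answers given to the rule.}
The iterates of round $r$ have the form $X_r+\bar tu_r$ with $0\le\bar t<1/N$, and the first has $\bar t=0$. At such a point we report the gradient $(1-\bar t/R)\gamma_r$ and the Hessian $\mathcal H_r$. The Newton direction is then $(R-\bar t)u_r$. On the search line we report
\begin{equation}\label{eq:line}
f(X_r+tu_r)=f(X_r)+\phi_r(t),\qquad f(X_0)=0.
\end{equation}
The function $\phi_r$ is strictly decreasing on $]-\infty,1/N]$ and positive on $[3,\infty[$. Hence the rule moves to a position $t$ with $\bar t\le t<3$.

If $t<\bar t+\rho$, the round continues from position $t$. We follow only $N$ moves, so this position stays below $N\rho=1/N$. Otherwise the round ends. We then record $\bar t_r=\bar t$ and $t_r=t$, and set
\[
X_{r+1}=X_r+t_ru_r,\qquad\alpha_{r+1}=\Bigl(1-\frac{t_r}R\Bigr)\alpha_r,\qquad
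\tau_{r+1}=\tau_r+\Bigl(t_r-\frac1N\Bigr)_+^2+\frac{t_r}R.
\]
After the $N$-th move we close the current round with $t_r=\bar t_r+\rho$. We add rounds with $\bar t_r=0$ and $t_r=\rho$ until round $N$ is closed. The formulas of Step 1 also define $\gamma_{N+1}$ and $\Gamma_{N+1}$.

We have $0\le\tau_{r+1}-\tau_r\le10$ and $(1-3/R)^{N+1}>1/2$, so $\tau_r$ and $\alpha_r$ stay in the stated ranges. By (\ref{eq:sizes}), the reported data satisfy
\begin{equation}\label{eq:reported}
\|g_k\|>\frac P2,\qquad c_k\ge\frac1{47\sqrt3\,P}\ge\epsilon_d\qquad(k\le N).
\end{equation}
Both $\Lambda(\tau_r-j)$ and $\Lambda(\tau_{r+1}-j)$ vanish for $j\notin W_r$. Hence (\ref{eq:hat}) gives
\begin{equation}\label{eq:match}
\gamma_{r+1}^\top u_r=-\frac{\alpha_r\alpha_{r+1}}R+\tau_{r+1}-\tau_r-1=\phi_r'(t_r).
\end{equation}

\medskip\noindent\emph{Step 3: a function that produces the data.}
Each coordinate $\xi$ is nondecreasing along the path, from $0$ to a final value $Y_\xi$ at $X_{N+1}$. We construct a univariate function $U_\xi$ with $U_\xi(0)=0$ whose first two derivatives at the $\xi$-coordinate of $X_r$ are $\gamma_{r,\xi}$ and $\lambda_{r,\xi}$. If $\xi$ does not move in round $r$, these data are zero at both $r$ and $r+1$, so there is no conflict.

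If $\xi$ moves, we start from the affine function with value $\gamma_{r,\xi}$ and slope $\lambda_{r,\xi}$ at the left end of the interval that it covers. We let $U_\xi'$ equal this function on the part covered for $t\in[0,\bar t_r]$. The remaining part has length $h=(t_r-\bar t_r)u_{r,\xi}\ge t_r-\bar t_r\ge\rho$. Parametrize it by $\theta\in[0,1]$, and add to the affine function the correction
\[
e\,(3\theta^2-2\theta^3)+e'h\,(\theta^3-\theta^2),
\]
where
\[
e=\gamma_{r+1,\xi}-\Bigl(1-\frac{t_r}R\Bigr)\gamma_{r,\xi},\qquad e'=\lambda_{r+1,\xi}-\lambda_{r,\xi}.
\]
This matches the data at $X_{r+1}$. Since $\Lambda$ is $1$-Lipschitz and $\bar t_r<1/N$,
\[
|e|\le\Bigl(t_r-\frac1N\Bigr)_+^2+\frac6R\le2h^2,\qquad|e'|\le\frac2R\le h.
\]
Thus $|U_\xi'''|\le6|e|/h^2+4|e'|/h\le16$ on each piece, and $|U_\xi'|\le K$ on $[0,Y_\xi]$. Outside this interval, let $U_\xi$ be its second-order Taylor polynomial at the nearest endpoint plus $2\dist(\cdot,[0,Y_\xi])^3$. Then $U_\xi''$ is $16$-Lipschitz on $\real$, and
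\begin{equation}\label{eq:Ulow}
U_\xi(t)\ge\dist(t,[0,Y_\xi])^3-K(1+Y_\xi).
\end{equation}

Now define
\begin{eqnarray*}
G(x)&=&\frac12(Py-1)^2-\frac12+\sum_\xi U_\xi(x_\xi),\\
Z_r(t)&=&\phi_r(t)-G(X_r+tu_r)+G(X_r).
\end{eqnarray*}
At $X_r$ we have $1-Py=\alpha_r$. So, for $0\le t\le\bar t_r$, the gradient and Hessian of $G$ at $X_r+tu_r$ are $(1-t/R)\gamma_r$ and $\Gamma_r$. It follows that $Z_r$, $Z_r'$ and $Z_r''$ vanish on $[0,\bar t_r]$. By (\ref{eq:match}), we also have
\[
Z_r'(t_r)=0,\qquad Z_r''(t_r)=\phi_r''(t_r)-u_r^\top\Gamma_{r+1}u_r.
\]
On the line of round $r$, the coordinate $z_i$ equals $t_i$ for $i<r$, $t$ for $i=r$, and $0$ for $i>r$. Consequently
\[
f_0(x)=G(x)+\sum_{r=0}^NZ_r(z_r)
\]
satisfies (\ref{eq:line}). At the iterates of round $r$ it has the reported gradients and the Hessian $\bar\Gamma_r$.

It remains to add $\mu_rC_r$ to the Hessians. Let $f=f_0+\sum_{r=0}^NE_r$, where
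\begin{eqnarray*}
E_r(x)&=&\frac{\mu_r}2\,\chi_r(x)\,(x-X_r)^\top C_r(x-X_r),\\
\chi_r(x)&=&\psi\Bigl(\frac{t_{r-1}-z_{r-1}}\rho\Bigr)\,\psi\Bigl(\frac{z_r-\bar t_r}\rho\Bigr)\,\psi\bigl(\|x-X_r\|^2-144\bigr).
\end{eqnarray*}
The first factor of $\chi_r$ is omitted for $r=0$. The cutoff $\chi_r$ equals $1$ near the iterates of round $r$. It vanishes near all other iterates, and on the lines of all rounds other than $r-1$ and $r$. On these two lines the quadratic factor vanishes, and on line $r$ so does its gradient. Hence $f$ produces exactly the data of Step 2, and the rule applied to $f$ generates the iterates considered there.

\medskip\noindent\emph{Step 4: the constants of $f$.}
The vector $u_r$ has at most $24$ nonzero components $u_{r,\xi}$, each at most $13$. Thus $Z_r''$ is $K$-Lipschitz. Moreover, $G(X_r+tu_r)-G(X_r)$ differs from $-a_r(t-t^2/(2R))$ by at most $K_0|t|^3$. Since $8(|t|-3)^3\ge|t|^3$ for $|t|\ge6$, we obtain
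\begin{equation}\label{eq:Zlow}
Z_r(t)\ge|t|^3-K.
\end{equation}
The function $f_0$ is separable, so its Hessian is $K$-Lipschitz in any dimension. Each $E_r$ and its third derivative are bounded by $K\mu_r\rho^{-3}\le K/(N+1)$. Hence $\nabla^2f$ is $K$-Lipschitz and $|f-f_0|\le K$.

The set $S_j=\{r\le N: j\in W_r\}$ consists of consecutive rounds with $j-11<\tau_r<j+1$. Therefore $\sum_{r\in S_j}(\tau_{r+1}-\tau_r)\le22$. Since $t_r\le1/N+\sqrt{\tau_{r+1}-\tau_r}$, the Cauchy--Schwarz inequality gives, for $\xi\in\{p_j,q_j\}$,
\[
Y_\xi\le13\sum_{r\in S_j}t_r\le13\Bigl(2+\sqrt{22\,|S_j|}\Bigr).
\]
As $\sum_j|S_j|\le12(N+1)$, we conclude that $\sum_\xi(1+Y_\xi^2)\le KN$. Combining this with (\ref{eq:Ulow}), (\ref{eq:Zlow}) and $|t|^3\ge t^2-1$, we get
\[
f(x)\ge\frac12(Py-1)^2+\sum_\xi\dist(x_\xi,[0,Y_\xi])^2+\sum_rz_r^2-KN.
\]
Since $f(0)=0$ and $P\ge1$, the initial gap is at most $KN$ and the level set has diameter at most $K\sqrt N$.

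\medskip\noindent\emph{Step 5: scaling.}
Fix one value of $K$ that is valid for the Lipschitz constant, the gap and the diameter. Put
\[
\tilde f(x)=\frac{L\ell^3}{K}f(x/\ell),\qquad\ell^2=\frac{200K\epsilon_d\epsilon}{L}.
\]
The scaling is known in advance, so the given rule for $\tilde f$ induces a rule for $f$. We apply Steps 1--4 to the induced rule. The Hessian of $\tilde f$ is $L$-Lipschitz. By (\ref{eq:reported}), the gradient norms at the iterates exceed $L\ell^2P/(2K)=\epsilon$, and the cosines are unchanged. The gap is at most $NL\ell^3$ and the diameter is at most $K\ell\sqrt N$. These are at most $\Delta$ and $D$ if $\kappa$ is small enough.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Under the angle condition of \cite{BDG18}, a line search along the Newton direction can be faster in the worst case than standard cubic regularization. With $\beta_k$ growing on alternate phases, it needs $\mathcal{O}(\epsilon^{-1})$ iterations on bounded level sets and $\mathcal{O}((\epsilon_d\epsilon)^{-3/2})$ iterations in general. For each fixed $\epsilon_d\le1/100$, Theorems \ref{th:main} and \ref{th:lower} determine the dimension-free complexity of monotone Newton line searches, up to a constant factor, as $\min\{\sqrt L\,\Delta\,\epsilon^{-3/2},\,LD^2\epsilon^{-1}\}$. When $D=\infty$, they also give the exact dependence on $\epsilon_d$.

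Some questions remain open. For finite $D$, our upper and lower bounds differ by a factor $1/\epsilon_d$. The lower bound does not cover randomized or nonmonotone rules, nor rules that exploit full gradients at rejected trial points. Finally, the short-step phases were designed for the worst case, and we have not tested their numerical behavior.

\small
\begin{thebibliography}{99}

\bibitem{BDG18} E. Bergou, Y. Diouane, and S. Gratton. A line-search algorithm inspired by the adaptive cubic regularization framework and complexity analysis. arXiv:1805.11588, 2018.

\bibitem{Branin72} F. H. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. \emph{IBM J. Res. Develop.}, 16:504--522, 1972.

\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

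\bibitem{CGT10} C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.

\bibitem{CGT11} C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. \emph{Math. Program.}, 127:245--295 and 130:295--319, 2011.

\bibitem{CGT18} C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

\bibitem{FMT26} S. Fang, N. Marumo, and A. Takeda. Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness. arXiv:2607.10741, 2026.

\bibitem{GJT23} S. Gratton, S. Jerad, and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.

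\bibitem{HH24} F. Hamad and O. Hinder. A simple and practical adaptive trust-region method. Preprint, 2024.

\bibitem{LR22} Y. Liu and F. Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095, 2022.

\bibitem{NY83} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov04} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NP06} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{PT17} B. Polyak and A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. arXiv:1703.07810, 2017.

\bibitem{ROW20} C. W. Royer, M. O'Neill, and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.}, 180:451--488, 2020.

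\bibitem{RW18} C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. \emph{SIAM J. Optim.}, 28:1448--1477, 2018.

\bibitem{Smale76} S. Smale. A convergent process of price adjustment and global Newton methods. \emph{J. Math. Econom.}, 3:107--120, 1976.

\bibitem{Zhou25} Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, and J. Zhu. A regularized Newton method for nonconvex optimization with global and local complexity guarantees. arXiv:2502.04799, 2025.

\end{thebibliography}
\end{document}
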